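\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{pfof}[1]{\vspace{1ex}\noindent{\itshape Proof of #1:}\hspace{0.5em}}{\hfill$\square$\vspace{1ex}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jw}{\mathrm{j}\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{\LARGE \textbf{When Can Local Estimators Remove Time-Scale Separation in Feedback-Based Optimization?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimator-enhanced feedback-based optimization is stable at every controller speed, but its estimator must be told every control input. We ask whether the guarantee survives when each of the $N$ scalar inputs of a stable linear plant belongs to a separate controller, which has its own input cost and constraint and runs a linear estimator on the common measurement and its own input alone. We give a condition on the plant's transfer matrix along the positive real axis under which one set of such estimators yields global exponential stability for all controller time constants and all smooth convex costs that are strongly convex in the inputs. The step size must meet a bound that does not involve the time constants. When the steady-state gains of the inputs are pairwise linearly independent, the condition is also necessary. For generic plants with $p\geq 2$ outputs and more than $p$ states, the guarantee is therefore attainable if $N\leq p$, is decided by positive real zeros if $N=p+1$ or $p+2$, and is unattainable if $N\geq p+3$. For a single-area frequency control model, it is attainable with any number of inverters.
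\end{abstract}

\section{Introduction}\label{Sec:Introduction}

Feedback-based optimization (FBO) steers a stable plant to an optimal operating point by running an optimization algorithm on live measurements \cite{Survey,Colombino}. One reason for its appeal in applications such as power systems \cite{PowerSurvey} is that it is easy to split among devices. If the input costs and constraints are separable, then each device can execute its own row of the gradient flow from a common measurement, such as the grid frequency, without hearing from the others.

The usual stability guarantees for FBO ask that the algorithm be slow relative to the plant \cite{Timescale,Carnevale}. Bianchi and D\"orfler dispense with this requirement under a dominance condition linking the cost to the plant \cite{BD1}, or under monotonicity and small-gain conditions \cite{BD2}. Yousefi and Simpson-Porco \cite{YSP} instead change the controller. Their estimator-enhanced design (EE-FBO) evaluates the gradient at a prediction of the steady-state output, and one full-model estimator then gives stability for every admissible cost and every controller time constant.

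That estimator, however, is driven by the entire input vector, so the devices must now communicate. The evident remedy is to give each device its own estimator and let it treat the other devices as part of the disturbance. The cascade structure behind the proof in \cite{YSP} is then lost, since each controller reacts to a lagged image of all the others. Can the local estimators be chosen so that the guarantee still holds?

We are not aware of earlier work on this question. The decentralized FBO scheme of \cite{Wang} uses local outputs only, restricts the step size to secure stability with a dynamic plant, and settles at a Nash equilibrium. The distributed scheme of \cite{Mehrnoosh} relies on a consensus step. Decentralized unconditional stability in process control \cite{CampoMorari} concerns the detuning of linear loops with integral action.

\emph{Contributions:} We study LTI plants with one scalar input per controller and local LTI estimators that, as in \cite{YSP}, account exactly for their own input. The answer turns on a property of the plant that we call \emph{alignment}.
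\begin{enumerate}
\item Every aligned plant admits local estimators, independent of the costs, which give global exponential stability for all controller time constants once the step size is below a bound independent of those constants (Theorem~\ref{Thm:Suff}). Under a stronger condition, any convergence rate below that of the open-loop plant is attained (Theorem~\ref{Thm:Rate}).
\item If the steady-state gains of the inputs are pairwise linearly independent, then no other plant admits such estimators (Theorem~\ref{Thm:Nec}). The key step shows that any undershoot in one controller's image of another can be turned into a persistent oscillation by a convex cost.
\item For generic plants with $p\geq2$ outputs and more than $p$ states, the guarantee is available to $p$ controllers and is unavailable to $p+3$. The two intermediate cases are decided by real zeros (Corollary~\ref{Cor:Count}).
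\end{enumerate}
Section~\ref{Sec:Example} gives explicit estimators for the frequency control model of \cite{YSP}, where simply copying the original estimator fails once there are enough inverters.

Our stability proof uses Zames--Falb multipliers \cite{ZF} in their matrix form for repeated nonlinearities \cite{DAmato,Mancera}. The new steps are to shape the estimators so that a suitable multiplier exists, and to establish an inequality for the projected flow that is uniform in its time constant. That averaged beliefs about other players favor convergence is familiar from fictitious play \cite{MS}. The links among real zeros, undershoot and nonnegative impulse responses are also classical \cite{Hoagg,Darbha}.

\section{Background: Feedback-Based Optimization with Local Estimators}\label{Sec:Background}

The plant is
\begin{equation}\label{Eq:Plant}
\dot x = Ax+\sum\nolimits_{i=1}^N B_iu_i+Ew,\qquad y=Cx,
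\end{equation}
where $x\in\real^n$, $y\in\real^p$, $u_i\in\real$, $N\geq2$, the disturbance $w$ is constant, and $A$ is Hurwitz. Write
\[
P_i(s)\define C(sI-A)^{-1}B_i,\qquad \pi_i\define P_i(0),
\]
and assume throughout that each $\pi_i\neq0$. Let $P$ and $\Pi_u$ have columns $P_i$ and $\pi_i$, and let $\Pi_w\define-CA^{-1}E$. A subscript $-i$ deletes column $i$. The goal is to reach the minimizer $u^\star$ of
\begin{equation}\label{Eq:Problem}
J(u)\define\sum\nolimits_i f_i(u_i)+g(\Pi_uu+\Pi_ww)
\end{equation}
over $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_N$. We set $y^\star\define\Pi_uu^\star+\Pi_ww$.

\smallskip
\begin{assumption}[\bf Problem Data]\label{Ass:Cost}
Each $\mathcal U_i\subset\real$ is nonempty, closed and convex. Each $f_i$ is $\mu_f$-strongly convex with $\ell_f$-Lipschitz derivative, and $g$ is convex with $\ell_g$-Lipschitz gradient, for some $\mu_f,\ell_f,\ell_g>0$.
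\end{assumption}
\smallskip

This is the separable case of the assumption in \cite{YSP}. Put $\ell\define\ell_f+\ell_g\|\Pi_u\|_2^2$. Controller $i$ runs
\begin{equation}\label{Eq:Controller}
\begin{aligned}
\tau_i\dot u_i&=\proj_{\mathcal U_i}\big(u_i-\eta\Phi_i(u_i,z_i)\big)-u_i,\\
\Phi_i(u_i,z_i)&\define f_i'(u_i)+\pi_i^\T\nabla g(z_i),
\end{aligned}
\end{equation}
with step size $\eta>0$ and time constant $\tau_i>0$. Traditional FBO takes $z_i=y$. We take $z_i$ from an estimator that sees only $y$ and $u_i$.

\smallskip
\begin{definition}[\bf Local Estimator]\label{Def:Est}
A \emph{local estimator} for controller $i$ is a finite-dimensional LTI system with Hurwitz state matrix and input--output relation
\begin{equation}\label{Eq:Est}
z_i=\pi_iu_i+F_i(s)\big(y-P_i(s)u_i\big),\qquad F_i(0)=I,
\end{equation}
where $F_i$ is a stable proper $p\times p$ transfer matrix.
\end{definition}
\smallskip

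This is the structure of internal model control \cite{IMC}, and it encodes two requirements. The controller's own input acts on $z_i$ through its steady-state gain alone, and $z_i=y$ in steady state. The full-model estimator of \cite{YSP}, built for the input $u_i$ and a disturbance of dimension $p$, has this form. Up to a term that decays exponentially from the initial state,
\begin{equation}\label{Eq:Images}
z_i=\pi_iu_i+\sum\nolimits_{j\neq i}F_i(s)P_j(s)u_j+\Pi_ww .
\end{equation}
The closed loop has exactly one equilibrium, at which $u=u^\star$ and $z_i=y^\star$.

\smallskip
\begin{definition}[\bf Unconditional Stability]\label{Def:US}
Local estimators are \emph{unconditionally stabilizing} if, for all data satisfying Assumption~\ref{Ass:Cost} and all $w$, there is $\eta^\star>0$ such that the equilibrium of \eqref{Eq:Plant}, \eqref{Eq:Controller}, \eqref{Eq:Est} is globally exponentially stable for all $\eta\in(0,\eta^\star)$ and all $\tau_1,\dots,\tau_N>0$.
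\end{definition}
\smallskip

As in \cite{YSP}, the bound on $\eta$ does not limit the speed of the controllers, because the gains $\eta/\tau_i$ remain arbitrary.

\section{Removing Time-Scale Separation without Communication}\label{Sec:Design}

\subsection{Estimator Design for Aligned Plants}

Our condition says that each controller can find a single filter which turns the responses to all the other inputs into their steady-state directions.

\smallskip
\begin{definition}[\bf Alignment]\label{Def:Aligned}
The plant is \emph{aligned} if for each $i$ there is a real rational $p\times p$ matrix $L_i$, with no poles in $[0,\infty)$ and $L_i(0)=I$, such that for all $j\neq i$
\begin{equation}\label{Eq:Aligned}
L_iP_j=\rho_{ij}\pi_j,\qquad \rho_{ij}(\sigma)>0\ \text{ for all real }\sigma\geq0,
\end{equation}
where the $\rho_{ij}$ are scalar rational functions.
\end{definition}
\smallskip

The matrices $L_i$ may be improper or unstable. The design proceeds through two lemmas, both proved in Appendix~\ref{Sec:Proofs}. Call an $N\times N$ transfer matrix $R=[r_{ij}]$ a \emph{lag matrix} if $r_{ii}=1$ and its off-diagonal entries are stable and strictly proper, have unit DC gain, have impulse responses that are positive for $t>0$, and have relative degrees within a factor of two of one another.

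\smallskip
\begin{lemma}[\bf Positive Lags]\label{Lem:Lag}
If the plant is aligned, then there are a lag matrix $R$ and stable proper $K_i$ with $K_i(0)=I$ and $K_iP_j=r_{ij}\pi_j$ for all $j\neq i$.
\end{lemma}
\smallskip

We take $F_i=\frac{\eps}{s+\eps}K_i$ with $\eps>0$, so that
\begin{equation}\label{Eq:Design}
F_iP_j=\frac{\eps}{s+\eps}\,r_{ij}\pi_j\qquad(j\neq i).
\end{equation}
Define
\begin{equation}\label{Eq:M}
\psi\define\frac{s}{s+\eps},\quad \Gamma\define\frac{sI+\eps R}{s+\eps},\quad M\define\eps R(sI+\eps R)^{-1}.
\end{equation}
By \eqref{Eq:Images}, the transfer function from $u_j$ to $z_i$ is $\Gamma_{ij}\pi_j$ for all $i,j$. The design is built around the identity
\begin{equation}\label{Eq:Key}
(I-M)\Gamma=\psi I .
\end{equation}
Call $M$ \emph{averaging} if it is stable, its impulse response $m(t)$ is entrywise nonnegative, and all row and column sums of $M(0)$ equal one. In that case \eqref{Eq:Key} says that $z_i$ is an average of the past estimates of all controllers, plus a correction $\pi_i\psi u_i$ that depends on controller $i$ alone.

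\smallskip
\begin{lemma}[\bf Averaging]\label{Lem:Avg}
If $R$ is a lag matrix, then $M$ is averaging for all sufficiently small $\eps>0$.
\end{lemma}
\smallskip

The choice of $\eps$ involves the plant only. For averaging $M$, set
\begin{equation}\label{Eq:Kappa}
\kappa\define\min_i\inf_{\omega\neq0}\frac{1}{|\psi(\jw)|^2}\int_0^\infty m_{ii}(t)(1-\cos\omega t)\,\mathrm dt .
\end{equation}
Since $m_{ii}\geq0$ and $m_{ii}(0)=\eps$, the expression under the infimum is positive and continuous. It has a positive limit as $\omega\to0$, and tends to $M_{ii}(0)\in(0,1]$ as $|\omega|\to\infty$. Hence $\kappa\in(0,1]$.

\subsection{Stability Analysis}

Below, $\|\cdot\|$ is the $\mathsf L_2[0,\infty)$ norm, $\xi_T$ is the signal $\xi$ set to zero after time $T$, and transfer functions act from zero initial state. Since $\operatorname{Re}\psi(\jw)=|\psi(\jw)|^2$, causality and Parseval's identity give
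\begin{equation}\label{Eq:Parseval}
\int_0^T\xi^\T(\psi\xi)\,\mathrm dt=\|\psi\xi_T\|^2 .
\end{equation}
The next inequality, proved in Appendix~\ref{Sec:Proofs}, is where the time constants drop out.

\smallskip
\begin{proposition}[\bf A Uniform Inequality for the Projected Flow]\label{Prop:Proj}
Let $\mathcal V\subset\real$ be closed and convex, and let $u^\star=\proj_{\mathcal V}(u^\star-\xi^\star)$. For continuous $\xi$, let
\[
\tau\dot u=\proj_{\mathcal V}(u-\xi^\star-\xi)-u,\qquad u(0)=u^\star,
\]
and put $d=\psi(u-u^\star)$. Then $\int_0^T\xi d\,\mathrm dt\leq\|\psi\xi_T\|^2$ for all $\tau,T>0$.
\end{proposition}
\smallskip

\begin{theorem}[\bf Unconditional Stability with Local Estimators]\label{Thm:Suff}
Suppose that local estimators satisfy \eqref{Eq:Design} for a lag matrix $R$, and that $M$ is averaging. Then they are unconditionally stabilizing, with $\eta^\star=\kappa/(6\ell)$. In particular, every aligned plant admits unconditionally stabilizing local estimators.
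\end{theorem}

\begin{pfof}{Theorem \ref{Thm:Suff}}
The last claim follows from the first and Lemmas~\ref{Lem:Lag} and~\ref{Lem:Avg}. Fix the data, $\eta<\eta^\star$ and the $\tau_i$. Let $X$ be the deviation of the closed-loop state from equilibrium. Call a signal a \emph{transient} if its $\mathsf L_2$ norm is at most $c|X(0)|$, with $c$ independent of $X(0)$. We will show that $X$ is a transient.

\emph{Step 1: The controllers.} Define
\begin{align*}
v_i&\define u_i-u_i^\star-e^{-t/\tau_i}(u_i(0)-u_i^\star), & d_i&\define\psi v_i,\\
\zeta_i&\define\textstyle\sum_j\Gamma_{ij}\pi_jv_j,\\
h_i&\define f_i'(u_i^\star+v_i)-f_i'(u_i^\star),\\
q_i&\define\nabla g(y^\star+\zeta_i)-\nabla g(y^\star),
\end{align*}
and extend these signals by zero to $t<0$. Both $u_i-u_i^\star-v_i$ and $z_i-y^\star-\zeta_i$ are transients. As $\Phi_i$ is Lipschitz, $u_i^\star+v_i$ satisfies the equation of Proposition~\ref{Prop:Proj} with $\xi^\star=\eta\Phi_i(u_i^\star,y^\star)$ and $\xi=\eta(h_i+\pi_i^\T q_i+\theta_i)$, where $\theta_i$ is a transient. Summing over $i$ and using $|\psi(\jw)|\leq1$,
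\begin{multline}\label{Eq:Upper}
\sum_i\int_0^T(h_i+\pi_i^\T q_i)d_i\,\mathrm dt\leq\|\theta\|\|d_T\|\\
+3\eta\big(\|\psi h_T\|^2+\|\Pi_u\|_2^2\|\psi q_T\|^2+\|\theta\|^2\big).
\end{multline}

\emph{Step 2: The costs.} Let
\[
\chi_i\define g(y^\star+\zeta_i)-g(y^\star)-\nabla g(y^\star)^\T\zeta_i-\tfrac{1}{2\ell_g}|q_i|^2
\]
and $\hat\zeta_i\define\zeta_i-q_i/\ell_g$. We use the inequality \cite[Thm.~2.1.5]{Nesterov}
\[
g(y')\geq g(y)+\nabla g(y)^\T(y'-y)+\tfrac{1}{2\ell_g}|\nabla g(y')-\nabla g(y)|^2 .
\]
It gives $\chi_i\geq0$ and, for all $i,k,t,r$,
\[
q_i(t)^\T\big(\hat\zeta_i(t)-\hat\zeta_k(t-r)\big)\geq\chi_i(t)-\chi_k(t-r).
\]
Multiply by $m_{ik}(r)$, sum over $i,k$, and integrate over $r\geq0$ and $t\in[0,T]$. The right side becomes nonnegative, because $M(0)$ has unit row and column sums and $\int_0^T\chi_k(t-r)\,\mathrm dt\leq\int_0^T\chi_k\,\mathrm dt$. By \eqref{Eq:Key} we have $((I-M)\zeta)_i=\pi_id_i$, where $M$ acts on the controller index. Thus
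\[
\sum_i\int_0^T\pi_i^\T q_i\,d_i\,\mathrm dt\geq\frac1{\ell_g}\int_0^Tq^\T(I-M)q\,\mathrm dt .
\]
For $a\in\mathbb C^N$,
\[
\operatorname{Re}a^*(I-M(\jw))a=\frac12\sum_{i,k}\int_0^\infty\! m_{ik}(r)|a_i-e^{-\jw r}a_k|^2\mathrm dr .
\]
By \eqref{Eq:Kappa}, the terms with $k=i$ already contribute at least $\kappa|\psi(\jw)|^2|a|^2$. Parseval's identity applied to $q_T$ now yields
\begin{equation}\label{Eq:LowerG}
\sum_i\int_0^T\pi_i^\T q_i\,d_i\,\mathrm dt\geq\frac{\kappa}{\ell_g}\|\psi q_T\|^2 .
\end{equation}
Repeat the argument for $f_i$, with the scalar kernel $\eps e^{-\eps r}$ of $1-\psi$ in place of $m$. With \eqref{Eq:Parseval}, it gives $\int_0^Th_id_i\,\mathrm dt\geq\|\psi (h_i)_T\|^2/\ell_f$. For the convex function $f_i(u)-\mu_fu^2/2$ it gives $\int_0^T(h_i-\mu_fv_i)d_i\,\mathrm dt\geq0$, and $\int_0^Tv_id_i\,\mathrm dt\geq\|(d_i)_T\|^2$ by \eqref{Eq:Parseval}. Averaging the two bounds,
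\begin{equation}\label{Eq:LowerF}
\sum_i\int_0^Th_id_i\,\mathrm dt\geq\frac{\mu_f}{2}\|d_T\|^2+\frac1{2\ell_f}\|\psi h_T\|^2 .
\end{equation}
Since $\eta<\kappa/(6\ell)$, inequalities \eqref{Eq:Upper}--\eqref{Eq:LowerF} imply
\[
\tfrac{\mu_f}2\|d_T\|^2\leq\|\theta\|\|d_T\|+3\eta\|\theta\|^2
\]
for every $T$. Hence $d$ is a transient.

\emph{Step 3: Exponential stability.} The matrix $\Gamma-\one\one^\T$ is stable, proper and zero at $s=0$, so it is $\psi$ times a stable proper matrix. Therefore $\zeta_i-\Pi_uv$ is a transient, and so is $z_i-\Pi_uu-\Pi_ww$. The controllers \eqref{Eq:Controller} thus read
\[
\operatorname{diag}(\tau_i)\dot u=\proj_{\mathcal U}(u-\eta\nabla J(u))-u+\theta'
\]
with $\theta'$ a transient. For $\eta\leq1/\ell$, the projected gradient map is a contraction with factor $1-\eta\mu_f$. With $\tilde u=u-u^\star$, this gives
\[
\tfrac{\mathrm d}{\mathrm dt}\tfrac12\textstyle\sum_i\tau_i\tilde u_i^2\leq-\eta\mu_f|\tilde u|^2+|\tilde u||\theta'| .
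\]
So $\tilde u$ is a transient. The plant and estimators are stable, and therefore $\|X\|\leq c|X(0)|$.

We finish as in \cite{MR}. The closed-loop vector field is globally Lipschitz, with constant $\Lambda$ say, so $|X(t)|^2\leq|X(0)|^2+2\Lambda\|X\|^2\leq c_1|X(0)|^2$. By time invariance, $|X(t)|^2\leq c_1|X(r)|^2$ for all $r\leq t$. Integrating in $r$ gives $t|X(t)|^2\leq c_1c^2|X(0)|^2$. Thus $|X|$ is halved over every interval of a fixed length, which proves global exponential stability.
\end{pfof}

\subsection{Recovering the Open-Loop Convergence Rate}

Theorem~\ref{Thm:Suff} frees the controller speeds, but its estimators may be slow. They can be made fast when \eqref{Eq:Aligned} holds with $\rho_{ij}=1$ and sufficiently stable $L_i$.

\smallskip
\begin{theorem}[\bf Convergence Rate]\label{Thm:Rate}
Let $\lambda>0$ be such that $A+\lambda I$ is Hurwitz. Suppose that for each $i$ there is a real rational $L_i$, with no poles in $\operatorname{Re}s\geq-\lambda$, such that $L_i(0)=I$ and $L_iP_j=\pi_j$ for all $j\neq i$. Then there is a family of unconditionally stabilizing local estimators, indexed by $\beta>0$ and sharing one $\eta^\star$, with the following property. For any data, $w$ and $\eta<\eta^\star$, the closed loop with $\tau_i=\beta$ converges at exponential rate at least $\lambda$ whenever $\beta$ is small enough.
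\end{theorem}

\begin{pfof}{Theorem \ref{Thm:Rate}}
Choose $k\geq1$ so that every $L_i/(1+s)^k$ is proper. Take $r_{ij}=(1+s)^{-k}$ for $i\ne j$, take $\eps$ from Lemma~\ref{Lem:Avg}, and set
\[
\gamma(s)=\frac{\eps}{(s+\eps)(1+s)^k},\qquad F_i(s)=\gamma(\beta s)L_i(s).
\]
Realize \eqref{Eq:Est} with a minimal realization of $F_i$ and a copy of $(A,B_i,C)$. Changing $\beta$ only rescales time in $\psi$ and $M$, so Theorem~\ref{Thm:Suff} applies with the same $\kappa$ for all $\beta$. For small $\beta$, all modes of the plant and estimators lie in $\operatorname{Re}s<-\lambda$. Then
\[
z_i=y^\star+\pi_i\tilde u_i+\textstyle\sum_{j\neq i}\pi_j\gamma(\beta s)\tilde u_j+\theta_i,
\]
with $|\theta(t)|\leq ce^{-\lambda t}|X(0)|$. Let $Y$ collect $\tilde u$ and the states of the filters $\gamma(\beta s)$ in this formula. When $\theta=0$ and $\tau_i=\beta$, the dynamics of $Y$ in the time variable $t/\beta$ do not depend on $\beta$. They are globally Lipschitz, and the proof of Theorem~\ref{Thm:Suff} shows that they are globally exponentially stable. By Gr\"onwall's inequality there are $T_0$ and $c'$, independent of $\beta$, with
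\[
|Y(t+\beta T_0)|\leq\tfrac12|Y(t)|+c'\sup\nolimits_{r\geq t}|\theta(r)| .
\]
If $\beta T_0\lambda<\ln2$, then $Y$ decays at rate $\lambda$. So do the plant and estimator states, which are driven by $\tilde u$.
\end{pfof}

The hypothesis holds for any $N$ if $C$ is invertible, with $L_i=C(I-sA^{-1})C^{-1}$. It also holds when each $P_{-i}$ has full column rank on the half-plane. More generally, let $\Omega$ be either $\{\operatorname{Re}s\geq-\lambda\}$ or $[0,\infty)$, and suppose that $P_{-i}$ has full column rank on $\Omega$. Its Smith--McMillan form provides a real rational left inverse $V$ without poles in $\Omega$. With $\Pi=P_{-i}(0)$, put
\begin{equation}\label{Eq:LeftInv}
L_i=\Pi V+(I-\Pi V(0))(I-P_{-i}V).
\end{equation}
Then $L_i$ has no poles in $\Omega$ and $L_iP_{-i}=\Pi$. Moreover $L_i(0)=I$, because $\Pi V(0)$ is idempotent.

\section{Limits of Local Estimation}\label{Sec:Necessity}

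\subsection{Necessity of Alignment}

\begin{theorem}[\bf Converse]\label{Thm:Nec}
Let $\pi_1,\dots,\pi_N$ be pairwise linearly independent. If local estimators are unconditionally stabilizing, then for all $i\neq j$ we have $F_iP_j=\phi_{ij}\pi_j$, where $\phi_{ij}$ is scalar and has a nonnegative step response. Consequently, unconditionally stabilizing local estimators exist if and only if the plant is aligned.
\end{theorem}

\begin{pfof}{Theorem \ref{Thm:Nec}}
It suffices to treat the pair $\{1,2\}$. Take $w=0$, and freeze the other controllers by choosing $\mathcal U_k=\{0\}$ and $u_k(0)=0$ for $k\geq3$.

\emph{Step 1: Directions.} Take $\mathcal U_1=\mathcal U_2=\real$, $f_i=\mu u_i^2/2$, $g=(c^\T y)^2/2$ and $\tau_1=\tau_2=\tau$. For $\sigma>0$ write
\[
a_i=c^\T\pi_i,\quad b_1=c^\T (F_1P_2)(\sigma),\quad b_2=c^\T (F_2P_1)(\sigma).
\]
The closed loop has a nonzero solution proportional to $e^{\sigma t}$ if
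\[
(h+a_1^2)(h+a_2^2)=a_1a_2b_1b_2,\qquad h=\mu+\tau\sigma/\eta .
\]
If $a_1a_2b_1b_2>a_1^2a_2^2$, this equation has a root $h>0$. Then $\mu=h/2$ and $\tau=\eta h/(2\sigma)$ give instability for every $\eta$. Hence
\[
a_1a_2(a_1a_2-b_1b_2)\geq0\qquad\text{for all }c\in\real^p .
\]
This polynomial in $c$ vanishes on the hyperplane $a_1=0$, so its gradient vanishes there too. That is, $a_2b_1b_2=0$ on $\pi_1^\perp$, and one of these three linear forms must vanish identically on $\pi_1^\perp$. It is not $a_2$, since $\pi_1$ and $\pi_2$ are independent. For small $\sigma$ it is not $b_1$ either, since $(F_1P_2)(0)=\pi_2$. So $(F_2P_1)(\sigma)$ is a multiple of $\pi_1$ for all small $\sigma>0$, and by rationality $F_2P_1=\phi_{21}\pi_1$. Likewise $F_1P_2=\phi_{12}\pi_2$. Both scalars are stable and strictly proper with unit DC gain.

\emph{Step 2: A cost that exploits undershoot.} Let $S$ be the step response of $\phi_{12}$. Suppose that $S\leq-2\alpha<0$ on an interval $[t_a,t_b]$ with $t_a<t_b$. Choose linear functionals $y_1,y_2$ on $\real^p$ dual to $\pi_1,\pi_2$, and write $x_+=\max\{x,0\}$. For small $\delta>0$, take
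\begin{gather*}
\mathcal U_1=[0,3],\quad f_1=\tfrac12u_1^2+\delta^{-1}u_1,\quad\tau_1=\eta\delta^{-3},\\
\mathcal U_2=[0,1],\quad f_2=\tfrac12\delta^9u_2^2+\delta^8u_2,\quad\tau_2=\eta\delta^7,\\
g=\tfrac12(1-y_1-\delta^3y_2)_+^2+\tfrac12\delta^{-5}(-\alpha-y_2-\delta y_1)_+^2 .
\end{gather*}
These data satisfy Assumption~\ref{Ass:Cost}. Start the plant and estimators at zero, with $u_1(0)=2$ and $u_2(0)=0$. Put $a=\phi_{12}u_2$ and $b=\phi_{21}u_1$. In the coordinates $(y_1,y_2)$, the estimates are $z_1=(u_1,a)$ and $z_2=(b,u_2)$.

Below, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$, uniformly in time and in $\eta$. The inputs stay in their intervals, so $a$, $b$ and $\dot a$ are $O(1)$. In particular, the second term of $g$ is inactive at $z_2$. The unprojected velocities $h_i\define-\eta\Phi_i/\tau_i$ are therefore
\begin{equation}\label{Eq:Velocities}
\begin{aligned}
h_1&=-\delta^2+O(\delta^3)+\delta^{-1}(-\alpha-a-\delta u_1)_+,\\
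h_2&=-\delta-\delta^2u_2+\delta^{-4}(1-b-\delta^3u_2)_+ .
\end{aligned}
\end{equation}
Each input thus drains slowly and refills quickly when triggered. The true velocity $\dot u_i$ always lies between $0$ and $h_i$. For fixed $\delta$ and all small $\eta$ we have $\tau_i|h_i|\leq\delta$. Then $\dot u_i=h_i$ unless $u_i$ is within $\delta$ of the endpoint toward which $h_i$ points. We consider only such $\eta$.

\emph{Step 3: The trajectory does not converge.} At equilibrium $a=u_2\geq0$, so $h_1<0$ and $u_1^\star=0$. Suppose that the trajectory converges. Let $t_0$ be the last time at which $u_1=2$, so that $u_1<2$ afterwards.

Since $\dot u_1\geq-2\delta^2$, we have $u_1=2+O(\delta)$ on $[t_0,t_0+5/\delta]$. The impulse responses of $\phi_{12}$ and $\phi_{21}$ decay exponentially, so $b=2+o(1)$ on $[t_0+1/\delta,t_0+5/\delta]$. Let $t_1>t_0+5/\delta$ be the next time at which $b=1$, which exists because $b\to0$. On $[t_0+1/\delta,t_1]$ we have $h_2\leq-\delta$. It follows that
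\begin{equation}\label{Eq:Rest}
u_2\leq\delta\ \text{on }[t_0+\tfrac2\delta,t_1],\quad a=o(1)\ \text{on }[t_0+\tfrac3\delta,t_1].
\end{equation}
Because $\dot a=O(1)$, there is $r>0$, independent of $\delta$, such that $a>-\alpha$ on $\mathcal I=[t_0+3/\delta,t_1+r]$. On $\mathcal I$, then, $h_1=-\delta^2+O(\delta^3)$ and $-2\delta^2\leq\dot u_1\leq0$. This gives $u_1(t_1)=b(t_1)+o(1)=1+o(1)$. Hence $u_1\geq1/2$ and $\dot u_1=h_1$ throughout $\mathcal I$.

Up to an exponentially decaying term, $\dot b$ is the response of $\phi_{21}$ to $\dot u_1$. Also $\dot u_1=O(1/\delta)$ at all times, and $\mathcal I$ begins at least $2/\delta$ before $t_1$. Therefore
\[
\dot b=-\delta^2+O(\delta^3)\quad\text{on }[t_1,t_1+r].
\]
On $[t_1+\sqrt\delta,t_1+2\sqrt\delta]$ we obtain $1-b\geq\delta^{5/2}/2$, and so $h_2\geq\delta^{-3/2}/4$. Thus $u_2\geq1-\delta$ at time $t_1+2\sqrt\delta$. Since $\dot u_2\geq-2\delta$ always, $u_2=1+O(\delta)$ from then until $t_1+t_b$. Together with \eqref{Eq:Rest}, this says that $u_2$ makes an almost perfect unit step at $t_1$, and
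\[
a(t_1+t)=S(t)+o(1)\quad\text{for }t\in[0,t_b].
\]
By \eqref{Eq:Velocities} and $u_1<2$, we get $\dot u_1=h_1\geq\alpha/(2\delta)$ on $[t_1+t_a,t_1+t_b]$. For small $\delta$ this carries $u_1$ above $2$, contradicting the choice of $t_0$.

We have found one problem for which convergence fails at every small $\eta$, contrary to Definition~\ref{Def:US}. Hence $S\geq0$. As $S(t)\to1$, we have $\phi_{12}(\sigma)=\sigma\int_0^\infty e^{-\sigma t}S(t)\,\mathrm dt>0$ for all $\sigma>0$. The same holds for every pair, so the plant is aligned with $L_i=F_i$. The other implication is Theorem~\ref{Thm:Suff}.
\end{pfof}

Unconstrained quadratic problems need not reveal the second obstruction. Let $N=p=2$ and $P=\gamma I$ with $\gamma=(1-s)/(1+s)^2$, and take $F_i=I$. For input curvatures $\mu_i>0$ and output Hessian $Q\succeq0$, a closed-loop pole with $\operatorname{Re}s\geq0$ would satisfy
\[
\textstyle\prod_{i=1}^2(\tau_is/\eta+\mu_i+Q_{ii})=Q_{12}^2\gamma(s)^2 .
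\]
This is impossible, because $|\gamma(s)|\leq1$ there and $Q_{12}^2\leq Q_{11}Q_{22}$. All such problems are thus stable at all gains. Yet $P(1)=0$, so by Theorem~\ref{Thm:Nec} no local estimators are unconditionally stabilizing for this plant.

\subsection{Number of Controllers vs.\ Number of Measurements}

Alignment becomes explicit when the steady-state gains are in general position. Here \emph{generic} means outside a proper algebraic subset of the triples $(A,B,C)$, with $A$ Hurwitz and $B=[B_1\cdots B_N]$.

\smallskip
\begin{corollary}[\bf How Many Controllers Can Share a Plant]\label{Cor:Count}
Let $p\geq2$, and suppose that any $\min\{N,p\}$ columns of $\Pi_u$ are linearly independent, as holds generically when $n\geq p$.
\begin{enumerate}
\item[(i)] If $N\leq p+2$, unconditionally stabilizing local estimators exist if and only if, for every real $\sigma>0$, any $\min\{N-1,p\}$ columns of $P(\sigma)$ are linearly independent.
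\item[(ii)] If $N\leq p\leq n$, then for generic plants they exist, and Theorem~\ref{Thm:Rate} applies for every $\lambda>0$ with $A+\lambda I$ Hurwitz.
\item[(iii)] If $N\geq p+3$ and $n\geq p+1$, then for generic plants they do not exist.
\end{enumerate}
\end{corollary}

\begin{pfof}{Corollary \ref{Cor:Count}}
By Theorem~\ref{Thm:Nec}, existence is equivalent to alignment.

(i) Any set of $\min\{N-1,p\}$ columns omits some index $i$. Under alignment, $L_i(\sigma)$ maps these columns to independent vectors, which proves necessity. For $N\leq p+1$, sufficiency follows from \eqref{Eq:LeftInv} with $\Omega=[0,\infty)$. For $N=p+2$, Cramer's rule gives $\sum_{j\neq i}c_j(s)P_j(s)=0$, where the $c_j$ are signed $p\times p$ minors of $P_{-i}$ and so have no zeros in $[0,\infty)$. Put $\rho_{ij}=c_j(0)/c_j(s)$, and define $L_i$ by imposing \eqref{Eq:Aligned} for $p$ of the indices $j\neq i$. Then $L_i(0)=I$ and $L_i$ has no poles in $[0,\infty)$. The relation $\sum_{j\ne i} c_j(0)\pi_j=0$ gives \eqref{Eq:Aligned} for the remaining index.

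(ii) By \eqref{Eq:LeftInv}, it suffices to recall why the tall matrix $P_{-i}$ generically has no zeros. When $B$ has full column rank, a loss of rank at $s$ gives $(x,v)$ with $x\neq0$, $Ax+B_{-i}v=sx$ and $Cx=0$. These are $n+p$ independent affine conditions on $(A,B,C)$. Up to scaling of $(x,v)$, the parameters $(s,x,v)$ have only $n+N-1<n+p$ complex dimensions. Such triples therefore lie in a proper algebraic subset.

(iii) Write $[ab]\define\det[P_a,P_b,P_5,\dots,P_{p+2}]$ for $a,b\in\{1,2,3,4\}$, and take $i=N$. Under alignment,
\[
\det L_i(s)\,[ab](s)=\rho_{ia}\rho_{ib}\,\rho_{i5}\cdots\rho_{i,p+2}\,[ab](0).
\]
Hence the cross-ratio $[12][34]/([13][24])$ does not depend on $s$. Equality of its values at $s=0$ and $s=1$ is, after clearing denominators, a polynomial condition on $(A,B,C)$. The condition is nontrivial, as it fails for
\[
P_1=\frac{1}{s+1}\Big(\pi_1+\frac{s}{s+2}\pi_2\Big),\qquad P_j=\frac{\pi_j}{s+1}\quad(j\geq2).
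\]
This plant has a stable realization of order $p+1$, and hence of every larger order.
\end{pfof}

\section{Application to Frequency Control with Non-Communicating Inverters}\label{Sec:Example}

In the single-area model of \cite[Sec.~V]{YSP}, the output is the frequency deviation and $u_j$ is the power set-point of inverter $j$. If that inverter has time constant $T_j>0$, then $P_j=G/(1+T_js)$, where
\[
G(s)=\frac{1+T_{\rm R}s}{(2Hs+D)(1+T_{\rm R}s)+R_{\rm g}^{-1}(1+T_{\rm R}F_{\rm H}s)} .
\]
Here $D\geq0$ and the other grid parameters are positive. All inputs have the same DC gain $\pi=G(0)$.

\emph{Copying the original estimator.} Let the inverters be identical, and let each run the estimator of \cite{YSP} designed for the grid and itself. The common filter $F$ then has $F(\infty)=1$. Take $f_i=u_i^2/2$, $g=\ell_gy^2/2$, no constraints and $\tau_i=\tau$. The modes in which all inverters move together satisfy
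\[
1+(N-1)\frac{\ell_g\pi F(s)P_1(s)}{\tau s/\eta+1+\ell_g\pi^2}=0 .
\]
The fraction has relative degree three, so its root locus has an asymptote in the open right half-plane. For every fixed tuning, the loop is unstable once $N$ is large.

\emph{A design for any number of inverters.} The stable proper filter
\[
F_i(s)=\frac{\eps}{s+\eps}\,\frac{G(0)}{G(s)}
\]
satisfies \eqref{Eq:Design} with $r_{ij}=1/(1+T_js)$ for $i\neq j$, and these entries form a lag matrix. By Lemma~\ref{Lem:Avg} and Theorem~\ref{Thm:Suff}, for any $N$ and any $T_1,\dots,T_N$ it is unconditionally stabilizing when $\eps$ is small enough. This covers the dead-band penalty and power limits used in \cite{YSP}.

\emph{An explicit tuning.} If all $T_j$ equal $T$, then for \emph{every} $\beta>0$ one may take
\begin{equation}\label{Eq:Explicit}
F_i(s)=\frac{1+Ts}{(1+4N\beta s)(1+\beta s)}\,\frac{G(0)}{G(s)} .
\end{equation}
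This corresponds to $r_{ij}=1/(1+\beta s)$ and $\eps=1/(4N\beta)$. With $b=1+\eps\beta$, diagonalizing $R$ gives
\[
M=\frac{\eps\beta}{\beta s+b}\,I+\frac{\eps(1+\beta s)}{(\beta s^2+bs+\eps N)(\beta s+b)}\,\one\one^\T .
\]
The quadratic has discriminant $b^2-1>0$, so its roots are real and negative. The slower root $-a$ satisfies $a\leq b/(2\beta)\leq1/\beta$. Thus $(1+\beta s)/(s+a)=\beta+(1-a\beta)/(s+a)$ has a nonnegative impulse response, and so does $M$. The row and column sums of $M(0)$ are $(\eps\beta+1)/b=1$. Hence $M$ is averaging, and Theorem~\ref{Thm:Suff} applies to \eqref{Eq:Explicit}.

\section{Conclusion}\label{Sec:Conclusion}

For aligned plants, the stability of EE-FBO at all controller speeds can be retained without any exchange of inputs. When the steady-state gains are pairwise independent, alignment is also necessary for estimators of the form \eqref{Eq:Est}: each controller must see the others in their steady-state directions and without undershoot. The converse does not cover parallel steady-state gains, and so leaves single-output plants with positive real zeros undecided. It also does not cover nonlinear estimators. Other open questions are the best convergence rate for aligned plants outside Theorem~\ref{Thm:Rate}, and the least communication that restores the guarantee when alignment fails.

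\begin{thebibliography}{99}

\bibitem{Survey} A.~Hauswirth, Z.~He, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Optimization algorithms as robust feedback controllers,'' \emph{Annual Reviews in Control}, vol.~57, 100941, 2024.

\bibitem{Colombino} M.~Colombino, E.~Dall'Anese, and A.~Bernstein, ``Online optimization as a feedback controller: Stability and tracking,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, no.~1, 2020.

\bibitem{PowerSurvey} E.~Dall'Anese, J.~W. Simpson-Porco, F.~D\"orfler, S.~Bolognani, and S.~Dhople, ``Multi-time-scale control of power systems,'' arXiv:2610.36357, 2026.

\bibitem{Timescale} A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler, ``Timescale separation in autonomous optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~2, 2021.

\bibitem{Carnevale} G.~Carnevale, N.~Bastianello, L.~Schenato, G.~Notarstefano, and R.~Carli, ``Timescale separation through the lens of operator theory,'' arXiv:2608.02443, 2026.

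\bibitem{BD1} M.~Bianchi and F.~D\"orfler, ``A stability condition for online feedback optimization without timescale separation,'' \emph{European J. Control}, 101308, 2025.

\bibitem{BD2} M.~Bianchi and F.~D\"orfler, ``Online feedback optimization for monotone systems without timescale separation,'' arXiv:2506.16564, 2025.

\bibitem{YSP} N.~Yousefi and J.~W. Simpson-Porco, ``Removing time-scale separation in feedback-based optimization via estimators,'' arXiv:2511.03903, 2025.

\bibitem{Wang} W.~Wang, Z.~He, G.~Belgioioso, S.~Bolognani, and F.~D\"orfler, ``Decentralized feedback optimization via sensitivity decoupling: Stability and sub-optimality,'' arXiv:2311.09408, 2023.

\bibitem{Mehrnoosh} A.~Mehrnoosh and G.~Bianchin, ``Optimization of linear multi-agent dynamical systems via feedback distributed gradient descent methods,'' arXiv:2403.18386, 2024.

\bibitem{CampoMorari} P.~J. Campo and M.~Morari, ``Achievable closed-loop properties of systems under decentralized control: Conditions involving the steady-state gain,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~5, 1994.

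\bibitem{ZF} G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, no.~1, 1968.

\bibitem{DAmato} F.~J. D'Amato, M.~A. Rotea, A.~V. Megretski, and U.~T. J\"onsson, ``New results for analysis of systems with repeated nonlinearities,'' \emph{Automatica}, vol.~37, no.~5, 2001.

\bibitem{Mancera} R.~Mancera and M.~G. Safonov, ``All stability multipliers for repeated MIMO nonlinearities,'' \emph{Systems \& Control Letters}, vol.~54, no.~4, 2005.

\bibitem{MS} D.~Monderer and L.~S. Shapley, ``Fictitious play property for games with identical interests,'' \emph{J. Economic Theory}, vol.~68, no.~1, 1996.

\bibitem{Hoagg} J.~B. Hoagg and D.~S. Bernstein, ``Nonminimum-phase zeros: Much to do about nothing,'' \emph{IEEE Control Systems Magazine}, vol.~27, no.~3, 2007.

\bibitem{Darbha} S.~Darbha, ``On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response,'' \emph{Automatica}, vol.~39, no.~1, 2003.

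\bibitem{IMC} C.~E. Garcia and M.~Morari, ``Internal model control. 1. A unifying review and some new results,'' \emph{Ind. Eng. Chem. Process Des. Dev.}, vol.~21, no.~2, 1982.

\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{MR} A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, 1997.

\end{thebibliography}

\appendices
\section{Proofs}\label{Sec:Proofs}

\begin{pfof}{Lemma \ref{Lem:Lag}}
For a single transfer function, the existence of a filter giving a nonnegative impulse response is known \cite{Darbha}. We need one filter for several, and use the computation behind the Post--Widder inversion formula.

Let $\Delta$ be the least common denominator of all $\rho_{ij}$ and all entries of the $L_i$, scaled so that $\Delta(0)=1$. It has no zeros in $[0,\infty)$. The polynomials $n_{ij}=\Delta\rho_{ij}$ are therefore positive on $[0,\infty)$, and hence on $[-\lambda,\infty)$ for some $\lambda>0$. Set
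\[
K_i=\frac{\Delta L_i}{(1+s/\lambda)^{k+1}},\qquad r_{ij}=\frac{n_{ij}}{(1+s/\lambda)^{k+1}}\quad(j\neq i).
\]
For large $k$, each $K_i$ is proper, and the relative degrees $k+1-\deg n_{ij}$ are positive and within a factor of two of one another. Also $r_{ij}(0)=1$, since $L_i(0)=I$ and $\pi_j\neq0$. Writing $n_{ij}(s)=\sum_la_l(s+\lambda)^l$, the impulse response of $r_{ij}$ is
\[
\frac{\lambda^{k+1}t^ke^{-\lambda t}}{k!}\sum_la_l\,\frac{k!}{(k-l)!\,k^l}\,x^l,\qquad x=\frac kt .
\]
The sum is a polynomial in $x$ of fixed degree. As $k\to\infty$, its coefficients converge to those of $n_{ij}(x-\lambda)$, which has the same degree and is positive on $[0,\infty)$. So the sum is positive on $[0,\infty)$ for large $k$.
\end{pfof}

\begin{pfof}{Lemma \ref{Lem:Avg}}
Let $S(t)$ be the step response of $R$. Its entries are nondecreasing and positive for $t>0$, and $S_{ii}=1$. Write $S=\one\one^\T+Z$, with Laplace transforms $\hat S=R/s$ and $\hat Z$. Choose $\lambda>0$ so that the poles of $R$ lie in $\operatorname{Re}s<-\lambda$. Uniformly on $\operatorname{Re}s\geq-\lambda$ we have $W\define(I+\eps\hat Z)^{-1}=I+O(\eps)$. The Sherman--Morrison formula gives
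\[
I-M=(I+\eps\hat S)^{-1}=W-\frac{\eps W\one\one^\T W}{s+\eps\one^\T W\one}.
\]
At $s=0$ this matrix annihilates $\one$ on both sides, so $M(0)$ has unit row and column sums. By Rouch\'e's theorem, the denominator has exactly one zero $-a$ in the half-plane. It is real, and $a=\eps N+O(\eps^2)$. Thus $M$ is stable, and its residue at $-a$ is $\eps(\one\one^\T+O(\eps))$.

On the line $\operatorname{Re}s=-\lambda$,
\[
M-\eps\hat S=-\eps^2\hat S^2(I+\eps\hat S)^{-1}=O(\eps^2/|s|^2).
\]
Move the inversion contour for $M-\eps\hat S$ to this line, crossing the poles $0$ and $-a$. This gives
\[
m(t)/\eps=e^{-at}(\one\one^\T+O(\eps))+Z(t)+O(\eps e^{-\lambda t}).
\]
Since $Z(t)=O(e^{-\lambda t})$, we have $(e^{at}-1)Z(t)=O(\eps)$. Hence $m(t)=\eps e^{-at}(S(t)+O(\eps))$, uniformly in $t\geq0$. For $t\geq1$ we have $S(t)\geq S(1)>0$ entrywise, so $m(t)>0$ there when $\eps$ is small.

For $t\leq1$, monotonicity gives $(S*S)_{ij}(t)\leq\sum_lS_{il}(t)S_{lj}(t)$. Each term is $O(S_{ij}(t))$. This is immediate if $i=j$ or $l\in\{i,j\}$. Otherwise it holds because each entry of $S$ vanishes at $t=0$ to the order of its relative degree, and these degrees are within a factor of two. So $S*S\leq cS$ entrywise on $[0,1]$, and by induction $S^{*k}\leq c^{k-1}S$ there. The Neumann series $m=\sum_{k\geq1}(-1)^{k-1}\eps^kS^{*k}$ then yields
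\[
m(t)\geq\eps\Big(1-\frac{c\eps}{1-c\eps}\Big)S(t)\geq0
\]
on $[0,1]$ whenever $c\eps\leq1/2$.
\end{pfof}

\begin{pfof}{Proposition \ref{Prop:Proj}}
Translate so that $u^\star=0$. Then $\xi^\star x\geq0$ for all $x\in\mathcal V$. Put $\bar u=u-d$, $e=\psi\xi$ and $\bar\xi=\xi-e$, so that
\[
\dot{\bar u}=\eps d,\qquad\dot{\bar\xi}=\eps e,\qquad\dot u=\dot d+\eps d,
\]
and $\bar u$, $\bar\xi$ and $d$ start at zero. Both $u$ and $\bar u$ stay in $\mathcal V$, being averages of points of $\mathcal V$. The point $u+\tau\dot u$ is the projection of $u-\xi^\star-\xi$. Testing its variational inequality against $\bar u$ gives
\[
(\xi^\star+\xi+\tau\dot u)(d+\tau\dot u)\leq0 .
\]
All integrals below are over $[0,T]$. The term in $\xi^\star$ integrates to $\xi^\star(\bar u(T)/\eps+\tau u(T))\geq0$ and can be dropped. Integration by parts gives
\begin{align*}
\textstyle\int\dot u\,d&=\tfrac12d(T)^2+\eps\textstyle\int d^2,\\
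\textstyle\int\xi\dot u&=\textstyle\int e\dot u+\bar\xi(T)d(T)+\eps\int(\xi-2e)d .
\end{align*}
Substituting and completing three squares,
\begin{align*}
(1+\tau\eps)\textstyle\int\xi d&\leq\tau\eps\textstyle\int(2ed-d^2)-\int(\tau e\dot u+\tau^2\dot u^2)\\
&\quad-\tau\big(\bar\xi(T)d(T)+\tfrac12d(T)^2\big)\\
&\leq(\tau\eps+\tfrac14)\textstyle\int e^2+\tfrac\tau2\bar\xi(T)^2\\
&\leq(1+\tau\eps)\Big(\textstyle\int e^2+\tfrac1{2\eps}\bar\xi(T)^2\Big).
\end{align*}
After time $T$, the signal $\psi\xi_T$ equals $-\bar\xi(T)\exp(-\eps(t-T))$. The last bracket is therefore $\|\psi\xi_T\|^2$.
\end{pfof}

\end{document}
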